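# A short proof of the bias and variance bounds for implicit estimators in astrometry

Claude

*Autonomous unpublished manuscript*

## Abstract

*Context.* Espinosa et al. (2018) bounded the bias and variance of estimators defined by minimizing a cost. They deduced that the variance of the maximum likelihood (ML) position of a point source lies in an explicit interval centred on the Cramér–Rao bound.

*Aims.* We give a simpler proof, with the same constants.

*Methods.* We follow the estimator along the segment from the mean data to the observed data, where it is a function of one variable. Its error is a linear term plus an average of second derivatives, with a weight that does not depend on the data.

*Results.* The general theorem follows by taking the mean and variance of this identity. The ML and weighted least squares (WLS) cases both come from one scalar equation, and no Hessian matrix is computed. The argument also removes a gap in the original proof.

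*Conclusions.* The bounds hold under the regularity that their constants presuppose. On a finite detector some observations violate that regularity, and the same proof covers them with a modified remainder.

**Key words.** astrometry – parameter estimation – Cramér–Rao bound – maximum likelihood – weighted least squares

## 1. Introduction

Photon noise limits the precision with which a star can be located on a digital detector. For unbiased estimators the limit is the Cramér–Rao (CR) bound (Rao 1945; Cramér 1946), whose dependence on flux, background and pixel size was studied by Mendez et al. (2013, 2014). It is harder to say how close practical estimators come to it, because they minimize a nonconvex cost and have no closed form.

Fessler (1996) approximated the mean and variance of such implicit estimators by expanding them about the mean data. Lobos et al. (2015) bounded the error of least squares astrometry. Espinosa et al. (2018, hereafter E18) supplied error bounds for Fessler's approximation. Their Theorem 1 treats a general cost, and their Theorems 2 and 3 specialize it to WLS and ML. Vicuña et al. (2024) extended the method to vector parameters, using arrays of mixed derivatives of the cost, and Espinosa et al. (2025) review these results. We know of no earlier simplification of the proofs.

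The proofs in E18 run to about fifty numbered equations. They expand the estimator in all $n$ pixel values, estimate three remainder terms separately, and obtain the $n\times n$ Hessian of each estimator from an identity of Fessler (1996, Eq. 17). They also treat the intermediate point in Lagrange's remainder as a constant, although it depends on the data (Remark 2).

### 1.1. Contribution and organization

Our proof rests on two observations.

1. The quantities maximized in E18 involve only the first two derivatives of the estimator along one segment. The estimation error is an exact average of these derivatives, so Theorem 1 takes three equations.
2. Along that segment, the WLS and ML estimating equations both have the form $A(\alpha)=tN(\alpha)$. Differentiating this equation twice replaces both Hessian computations and Fessler's identity.

No result of E18 or Fessler is used, although the split into a linear term and a remainder is theirs. The other tools are classical. Expansion of a statistic along a segment goes back to von Mises (1947). Taylor's remainder is given a probabilistic reading by Massey & Whitt (1993), among others. The common form of the two estimating equations is familiar from quasi-likelihood (Wedderburn 1974).

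Section 2 fixes the model, Sect. 3 states the main theorem, and Sect. 4 applies it. The proofs are in Appendices A and B. Section 5 and Appendix C contain a supplement on the size of the bounds, which those proofs do not need. Section 6 concludes.

## 2. Preliminaries and background

### 2.1. The observation model

A linear array has $n\ge2$ pixels of width $\Delta x$, with distinct centres $x_i$. A source of known flux $F>0$ at position $\alpha$, on a known background $B_i\ge0$, gives the expected counts

$$
\lambda_i(\alpha)=Fg_i(\alpha)+B_i,\qquad g_i(\alpha)=\int_{x_i-\Delta x/2}^{x_i+\Delta x/2}\phi(x-\alpha)\,dx, \tag{1}
$$

where $\phi$ is a centred Gaussian density. The true position is $x_c$. An observed *frame* $I=(I_1,\dots,I_n)$ consists of independent Poisson counts with means $\lambda_i(x_c)$.

### 2.2. The Cramér–Rao bound

The CR bound for this model is (Mendez et al. 2013, 2014)

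$$
\sigma^2_{CR}=\Big(\sum_i\frac{\lambda_i'(x_c)^2}{\lambda_i(x_c)}\Big)^{-1}. \tag{2}
$$

We use only this expression, and not the CR inequality itself.

### 2.3. The WLS and ML estimators

For data $y\in\mathbb R^n$, the two estimators minimize

$$
J_{WLS}(\alpha,y)=\sum_i w_i\big(y_i-\lambda_i(\alpha)\big)^2,\qquad
J_{ML}(\alpha,y)=\sum_i\big(\lambda_i(\alpha)-y_i\ln\lambda_i(\alpha)\big). \tag{3}
$$

The weights $w_i\ge0$ are fixed. At least two are positive, since a single pixel cannot tell on which side of it the source lies.

## 3. Bounding the bias and variance of an implicit estimator

In this section $I$ is any random vector in $\mathbb R^n$ with mean $\bar I$ and finite covariance, and $J$ is a general cost. Subscripts $\alpha$ and $y_i$ denote partial derivatives. The estimator, taken to be measurable, is

$$
\tau_J(y)=\arg\min_{\alpha\in\mathbb R}J(\alpha,y). \tag{4}
$$

Put $Z=I-\bar I$ and consider the path

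$$
u(t)=\tau_J(\bar I+tZ),\qquad 0\le t\le1. \tag{5}
$$

Its derivatives give two random quantities,

$$
L=u'(0)=\nabla\tau_J(\bar I)\cdot Z,\qquad
Q_t=\tfrac12u''(t)=\tfrac12\sum_{i,j}\frac{\partial^2\tau_J}{\partial y_i\,\partial y_j}(\bar I+tZ)\,Z_iZ_j. \tag{6}
$$

In this notation the constants of E18 (their Eqs. A.1–A.5) are

$$
\epsilon_J=\sup_t|\mathbb E\,Q_t|,\quad
\epsilon'_J=\sup_t\mathbb E\,Q_t^2,\quad
\delta'_J=\sup_t|\mathbb E\,LQ_t|,\quad
\beta_J=\epsilon'_J+2\delta'_J, \tag{7}
$$

where $t$ ranges over $[0,1]$, and the nominal variance

$$
\sigma_J^2=\frac{1}{J_{\alpha\alpha}^2}\sum_{i,j}J_{\alpha y_i}\operatorname{Cov}(I_i,I_j)\,J_{\alpha y_j}, \tag{8}
$$

where the derivatives are taken at $(x_c,\bar I)$.

**Theorem 1** (E18, Theorem 1). *Suppose that*

*a) $J$ is twice differentiable, $J_{\alpha\alpha}(x_c,\bar I)\ne0$, and almost surely $\tau_J$ is defined and twice differentiable at every point of the segment from $\bar I$ to $I$;*

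*b) $\tau_J(\bar I)=x_c$.*

*If $\epsilon'_J$ is finite, then*

$$
|\mathbb E\,\tau_J(I)-x_c|\le\epsilon_J,\qquad
|\operatorname{Var}\tau_J(I)-\sigma_J^2|\le\beta_J. \tag{9}
$$

*If moreover $\epsilon_J>0$, then $\beta_J>0$ and*

$$
\operatorname{Var}\tau_J(I)\in\big(\sigma_J^2-\beta_J,\ \sigma_J^2+\beta_J\big). \tag{10}
$$

The proof is in Appendix A.

**Remark 1.** The conditions on $\tau_J$, $J_{\alpha\alpha}$ and $\epsilon'_J$ are implicit in E18, since Eqs. (6)–(8) need them to define finite numbers. E18 also assume that $L=a\sum_i b_iZ_i$ for constants $a$ and $b_i$. This always holds, so we omit it. They state Eq. (10) with both constants described as positive. Positivity has to be read as a hypothesis, because for a linear estimator both constants vanish and the open interval is empty.

**Remark 2.** E18 equate the remainder $\tau_J(I)-x_c-L$ with $Q_t$ for one fixed $t$, and then maximize over $t$ outside the expectation. Lagrange's intermediate point is a random variable, however (see, e.g., Yang et al. 2021), and no fixed $t$ need exist. Take one Poisson count, put $z=y-\bar I$, and let $J=(\alpha-z^3-z^4)^2$. The remainder is $Z^3+Z^4$, while $Q_t=3tZ^3+6t^2Z^4$. Equality would require $3t=6t^2=1$, which is impossible. Our proof uses no intermediate point.

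**Remark 3.** E18 write $\bar I-tZ$ in some formulas, including the definitions of the constants, and $\bar I+tZ$ in others, including both applications. The minus sign is a misprint. For one Poisson count of mean $\lambda$ and $J=(\alpha-z^2-z^3/3)^2$, the bias is $4\lambda/3$, whereas the minus sign would give the bound $\sup_t\lambda(1-t)=\lambda$.

## 4. Application to astrometry

Both costs in Eq. (3) satisfy

$$
J_\alpha(\alpha,y)=\sum_i h_i(\alpha)\big(\lambda_i(\alpha)-y_i\big), \tag{11}
$$

with $h_i=2w_i\lambda_i'$ for WLS and $h_i=\lambda_i'/\lambda_i$ for ML. Hence $J_\alpha(\alpha,\bar I+tZ)=A(\alpha)-tN(\alpha)$, where

$$
A(\alpha)=\sum_i h_i(\alpha)\big(\lambda_i(\alpha)-\lambda_i(x_c)\big),\qquad
N(\alpha)=\sum_i h_i(\alpha)Z_i. \tag{12}
$$

Call a frame *regular* if, at every point of its segment, $\tau_J$ is twice differentiable and is an interior minimizer with $J_{\alpha\alpha}\neq0$. Appendix B shows that, for a regular frame, Eq. (6) becomes

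$$
L=\frac{N(x_c)}{A'(x_c)}, \tag{13}
$$

$$
Q_t=\left[\frac{NN'}{(A'-tN')^2}-\frac{(A''-tN'')\,N^2}{2\,(A'-tN')^3}\right]_{\alpha=u(t)}. \tag{14}
$$

E18 take every frame to be regular, which cannot be literally true. For the empty frame $I=0$, which has positive probability, both costs approach their infimum only as $|\alpha|\to\infty$. We therefore state the results in a form that contains those of E18 and also allows for irregular frames.

Let the search run over a closed interval $\Theta$, possibly $\mathbb R$, with $x_c$ in its interior. Ties are broken by a fixed rule, and a fixed value is returned if there is no minimizer. Choose any set $G$ of regular frames. Define $L$ by Eq. (13) for all frames, and define $Q_t$ by Eq. (14) on $G$ and by

$$
Q_t=\tau_J(I)-x_c-L\qquad\text{for } I\notin G. \tag{15}
$$

The constants are again given by Eq. (7). Under the assumption made in E18 one takes $\Theta=\mathbb R$ and lets $G$ contain all frames. Then Eq. (15) is never used, and the constants are theirs.

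As before, we suppose that $\epsilon'_J$ is finite. This is automatic if $\Theta$ is bounded and $G$ is finite.

### 4.1. Bounds for the WLS estimator

**Theorem 2** (cf. E18, Theorem 2). *The WLS estimator satisfies*

$$
|\mathbb E\,\tau_{WLS}(I)-x_c|\le\epsilon_{WLS},\qquad
|\operatorname{Var}\tau_{WLS}(I)-\sigma^2_{WLS}|\le\beta_{WLS},
$$

*where*

$$
\sigma^2_{WLS}=\frac{\sum_i w_i^2\,\lambda_i(x_c)\,\lambda_i'(x_c)^2}{\big(\sum_i w_i\,\lambda_i'(x_c)^2\big)^2}. \tag{16}
$$

*The variance inequality is strict if $\epsilon_{WLS}>0$.*

### 4.2. Bounds for the ML estimator

**Theorem 3** (cf. E18, Theorem 3). *The ML estimator satisfies*

$$
|\mathbb E\,\tau_{ML}(I)-x_c|\le\epsilon_{ML},\qquad
|\operatorname{Var}\tau_{ML}(I)-\sigma^2_{CR}|\le\beta_{ML}. \tag{17}
$$

*The variance inequality is strict if $\epsilon_{ML}>0$.*

The two theorems are proved together in Appendix B.

**Remark 4.** Equation (14) agrees with the Hessians in Appendices B and C of E18, contracted with $Z_iZ_j/2$, after small corrections to the latter. The WLS formula has a wrong sign in an inner denominator. The ML formula has $(\lambda')^2/\lambda$ for $(\lambda')^2/\lambda^2$. It also omits derivatives of $\sum_i\lambda_i$, which vanish when the array collects all the flux.

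## 5. Analysis at high signal-to-noise ratio

E18 found numerically that $\beta_J/\sigma_J^2$ is small for bright sources. The next statement confirms this in the limit of long exposures, with the irregular frames included.

**Proposition 1.** *Let $\Theta$ be bounded. Multiply $F$ and all $B_i$ by $s$, keeping everything else fixed. For either estimator there is a $\rho>0$, independent of $s$, such that all frames in $G=\{|Z|\le\rho s\}$ are regular. With this choice of $G$, as $s\to\infty$,*

$$
\sigma_J^2\propto s^{-1},\qquad \epsilon_J=O(s^{-1}),\qquad \beta_J=O(s^{-2}).
$$

*In particular, $\operatorname{Var}\tau_{ML}(I)=\sigma^2_{CR}\,\big(1+O(s^{-1})\big)$.*

The proof is in Appendix C. We have not re-examined the numerical values reported in E18.

## 6. Summary, conclusions, and outlook

The bounds of E18 follow from one exact identity for the estimation error, Eq. (A.1), and their astrometric form follows from one scalar equation. The proof gives slightly more than the theorem. Equations (A.2) and (A.3) give the bias exactly, and they confine the variance to an interval of length at most $\epsilon'_J$, compared with $2\epsilon'_J+4\delta'_J$ in Eq. (10). These equations also apply unchanged to each component of a vector estimator, such as a joint estimator of position and flux.

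## Appendix A: Proof of Theorem 1

Write $\langle f_t\rangle=\int_0^1 2(1-t)f_t\,dt$. This is an average over $t$, with total weight one.

The function $u(t)+(1-t)u'(t)$ has derivative $2(1-t)Q_t$. Integrating from $0$ to $1$ gives

$$
\tau_J(I)-x_c=L+\langle Q_t\rangle. \tag{A.1}
$$

Since $L$ is linear in $Z$, we have $\mathbb E\,L=0$. The mean and variance of Eq. (A.1) are therefore

$$
\mathbb E\,\tau_J(I)-x_c=\langle\mathbb E\,Q_t\rangle,\qquad
\operatorname{Var}\tau_J(I)=\operatorname{Var}L+2\langle\mathbb E\,LQ_t\rangle+\operatorname{Var}\langle Q_t\rangle. \tag{A.2}
$$

The square of an average is at most the average of the squares, so

$$
0\le\operatorname{Var}\langle Q_t\rangle
=\mathbb E\big[\langle Q_t-\mathbb E\,Q_t\rangle^2\big]
\le\langle\operatorname{Var}Q_t\rangle
\le\epsilon'_J-\big\langle(\mathbb E\,Q_t)^2\big\rangle. \tag{A.3}
$$

Differentiating $J_\alpha(u(t),\bar I+tZ)=0$ at $t=0$ gives $J_{\alpha\alpha}L=-\sum_iJ_{\alpha y_i}Z_i$, and hence $\operatorname{Var}L=\sigma_J^2$. An average does not exceed a supremum, so Eq. (9) follows.

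*Justification of the integrals.* We have $\mathbb E\int_0^1Q_t^2\,dt\le\epsilon'_J<\infty$ and $\mathbb E\,L^2<\infty$. Thus Fubini's theorem applies throughout, and $t\mapsto Q_t$ is almost surely integrable. Equation (A.1) uses the fundamental theorem of calculus, which holds for any function that is differentiable at every point of $[0,1]$ and has an integrable derivative (Rudin 1987, Theorem 7.21).

*Strictness.* Let $\epsilon_J>0$. Then $\epsilon'_J\ge\epsilon_J^2>0$, so $\beta_J>0$ and $\operatorname{Var}\tau_J(I)-\sigma_J^2\ge-2\delta'_J>-\beta_J$.

By Eq. (A.3), the upper bound is also strict unless $\mathbb E\,Q_t=0$ for almost every $t$. Suppose this happens, and fix any $t\in[0,1]$. The difference quotients of $u'/2$ at $t$ are $k^{-1}\int_t^{t+k}Q_v\,dv$. They have mean zero and second moment at most $\epsilon'_J$, so they are uniformly integrable. As $k\to0$ they tend almost surely to $Q_t$, whence $\mathbb E\,Q_t=0$. Since $t$ was arbitrary, this contradicts $\epsilon_J>0$. ∎

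## Appendix B: Proof of Theorems 2 and 3

*The mean frame.* Ignore pixels of zero weight. At $y=\bar I$, the $i$th term of the cost is $w_i(\bar I_i-\lambda)^2$ or $\lambda-\bar I_i\ln\lambda$, with $\lambda=\lambda_i(\alpha)>0$. Each is smallest exactly at $\lambda=\bar I_i$. So $x_c$ is a minimizer, and any minimizer $\alpha$ has $g_i(\alpha)=g_i(x_c)$ for at least two pixels.

Now $g_i$ is an even function of $r=\alpha-x_i$, and its derivative $\phi(r+\Delta x/2)-\phi(r-\Delta x/2)$ is negative for $r>0$. Thus $|\alpha-x_i|=|x_c-x_i|$ for two distinct centres, which forces $\alpha=x_c$. The same derivative shows that $\lambda_i'(x_c)=0$ for at most one pixel, so $A'(x_c)=\sum_ih_i(x_c)\lambda_i'(x_c)>0$.

*The path.* For a regular frame we have $A(u)=tN(u)$, and $A'-tN'=J_{\alpha\alpha}\ne0$ at $u(t)$. Differentiating twice in $t$ gives

$$
(A'-tN')\,u'=N,\qquad (A'-tN')\,u''=2N'u'-(A''-tN'')\,(u')^2. \tag{B.1}
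$$

Solving for $u'(0)$ and $u''(t)/2$ gives Eqs. (13) and (14).

For a frame outside $G$, replace the path by the parabola $u(t)=x_c+tL+t^2(\tau_J(I)-x_c-L)$, for which $u''/2$ is Eq. (15). Every frame now has a twice differentiable path with

$$
u(0)=x_c,\qquad u'(0)=L,\qquad u''(t)=2Q_t,\qquad u(1)=\tau_J(I).
$$

Equations (A.1)–(A.3) and the strictness argument use no other property of the path. The stated bounds therefore hold with nominal variance $\operatorname{Var}L$.

*The nominal variance.* The counts are independent with variances $\lambda_i(x_c)$, so Eq. (13) gives

$$
\operatorname{Var}L=\left.\frac{\sum_ih_i^2\lambda_i}{\big(\sum_ih_i\lambda_i'\big)^2}\right|_{\alpha=x_c}. \tag{B.2}
$$

For $h_i=2w_i\lambda_i'$ this is Eq. (16), and for $h_i=\lambda_i'/\lambda_i$ it is Eq. (2). ∎

## Appendix C: Proof of Proposition 1

We use the classical truncation argument for functions of sample moments (cf. Cramér 1946, Sect. 27.7). Let $K$ be the cost and $\ell$ the mean frame at $s=1$. For general $s$, the cost is a positive multiple of $K(\alpha,y/s)$ plus a term free of $\alpha$, so it has the same minimizers. Put $X=Z/s$. By Eq. (13), $L$ is a linear form in $X$ whose coefficients do not depend on $s$.

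By Appendix B, $x_c$ is the only minimizer of $K(\cdot,\ell)$, and $K_{\alpha\alpha}(x_c,\ell)>0$. Choose an open interval $V\subset\Theta$ about $x_c$ and an open ball $U$ about $\ell$ such that $K_{\alpha\alpha}>0$ on $V\times U$. Since $\Theta\setminus V$ is compact, we may shrink $U$ so that $K(\alpha,y)>K(x_c,y)$ for all $\alpha\in\Theta\setminus V$ and $y\in U$.

For $y\in U$, the minimizer $f(y)$ is then the unique zero of $K_\alpha(\cdot,y)$ in $V$. It is smooth by the implicit function theorem. Take $\rho>0$ smaller than the radius of $U$. Every frame with $|X|\le\rho$ is regular and has $Q_t=\frac12X^T\nabla^2f(\ell+tX)X$.

Let $q=\frac12X^T\nabla^2f(\ell)X$. There is a constant $C$, independent of $s$, $t$ and the frame, such that

$$
|L|\le C|X|,\qquad |Q_t|\le C|X|^2,\qquad |Q_t-q|\le C|X|^3. \tag{C.1}
$$

On $G$, the last two bounds hold because the second and third derivatives of $f$ are bounded on the closed ball of radius $\rho$ about $\ell$. Outside $G$ they follow from Eq. (15), because $\Theta$ is bounded and $|X|>\rho$.

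The $X_i$ are independent and centred, with

$$
\mathbb E\,X_i^2=\ell_i/s,\qquad \mathbb E\,X_i^3=\ell_i/s^2,\qquad \mathbb E\,X_i^4=3\ell_i^2/s^2+\ell_i/s^3.
$$

Thus $\sigma_J^2=\operatorname{Var}L\propto s^{-1}$, $\mathbb E|X|^2=O(s^{-1})$ and $\mathbb E|X|^4=O(s^{-2})$. The product $Lq$ is a fixed cubic form in $X$, in which only the terms $X_i^3$ can have nonzero mean, so $\mathbb E\,Lq=O(s^{-2})$. Equation (C.1) now gives

$$
\epsilon_J=O(s^{-1}),\qquad \epsilon'_J=O(s^{-2}),\qquad
\delta'_J\le|\mathbb E\,Lq|+C^2\,\mathbb E|X|^4=O(s^{-2}).
$$

Hence $\beta_J=O(s^{-2})$, and the last assertion follows from Theorem 3. ∎
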